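\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{\sc Theorem}
\newtheorem{cor}[thm]{\sc Corollary}
\newtheorem{prop}[thm]{\sc Proposition}
\newtheorem{lemma}[thm]{\sc Lemma}

\def\eps{\varepsilon}
\def\wh{\widehat}
\def\F{\mathcal F}
\def\D{\mathcal D}
\def\cH{\mathcal H}
\def\I{\mathcal I}
\def\BB{\mathbb B}
\def\CC{\mathbb C}
\def\EE{\mathbb E}
\def\FF{\mathbb F}
\def\GG{\mathbb G}
\def\HH{\mathbb H}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\TT{\mathbb T}
\def\WW{\mathbb W}
\def\YY{\mathbb Y}
\def\ZZ{\mathbb Z}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\X{\mathbf X}
\def\1{\mathbf 1}
\def\id{\mathrm{id}}
\def\TV{\mathrm{TV}}

\begin{document}

\noindent{\LARGE A Sharp Bootstrap Threshold for Asymptotic Total\\[4pt] Variation Tests for Copulas}

\bigskip

\noindent
Fermanian, Radulovi\'c and Wegkamp proved that the nonparametric bootstrap estimates the law of the empirical copula process indexed by families of $L_n$ disjoint boxes when $L_n$ is of order $(\log n)^\gamma$, $\gamma<1$. We find the exact range of $L_n$. In every dimension, and for every copula whose first partial derivatives satisfy a weighted H\"older condition of order $1/2$, the bootstrap is consistent if and only if $L_n=o(n^{1/4}/\sqrt{\log n})$. The derivatives need not be of bounded variation, an earlier requirement that excludes the Gaussian and Clayton copulas. For H\"older order $r<1/2$ the range is $L_n=o(n^{r/2})$, which is again best possible. Up to a logarithmic factor from these thresholds, the asymptotic total variation test has asymptotically exact level. We also treat composite null hypotheses.

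\medskip

\noindent{\it AMS subject classifications:} Primary 62G09, 60F17; secondary 62H15.

\noindent{\it Keywords:} Bootstrap, copula, coupling, empirical copula process, goodness-of-fit test.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

This paper determines how many boxes the bootstrap can handle in the asymptotic total variation (ATV) approach to goodness-of-fit testing. Let $\X_1,\ldots,\X_n$ be independent vectors in $\RR^d$, $d\ge2$, with a continuous distribution function $H$ and copula $C$. Let $\CC_n$ be their empirical copula, and let
\[
\ZZ_n(\bu)=\sqrt n(\CC_n-C)(\bu),\qquad \bu\in[0,1]^d .
\]
Fermanian, Radulovi\'c and Wegkamp (2015), henceforth FRW, test a hypothesized $C$ with the statistic
\begin{equation}\label{Tn}
\TT_n=\sup_{B_1,\ldots,B_{L_n}}\sum_{k=1}^{L_n}|\ZZ_n(B_k)|,
\end{equation}
where the $B_k$ are disjoint boxes and $\ZZ_n(B)$ is the increment of $\ZZ_n$ over $B$. With many boxes, the statistic adds up departures from the null that are spread over the cube.

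For constant $L_n$, the bootstrap is justified by weak convergence (Fermanian et al., 2004; Segers, 2012). For $L_n\to\infty$ there is no limit process. The main theorem of FRW, which builds on Radulovi\'c (2012), states that the bounded Lipschitz distance between the law of the process behind (\ref{Tn}) and its bootstrap estimate still vanishes if $L_n$ is of order $(\log n)^\gamma$, $0<\gamma<1$. It assumes that the partial derivatives of $C$ have bounded variation and satisfy a weighted H\"older condition of some order $r>0$.

We show that, under the same assumption with $r\ge1/2$, this distance vanishes \emph{if and only if}
\begin{equation}\label{threshold}
L_n=o\Big(\frac{n^{1/4}}{\sqrt{\log n}}\Big).
\end{equation}
The threshold depends neither on the dimension nor on the copula. For $r<1/2$ the distance vanishes if $L_n=o(n^{r/2})$, and an example shows that no larger range is valid. Bounded variation can be replaced by a restriction on the weight in the H\"older condition. This matters, because the Gaussian and Clayton copulas do not have derivatives of bounded variation. We also prove that the test has asymptotically exact level, whereas FRW compare the two distribution functions only up to a fixed shift of the argument.

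Several general coupling results can be used to obtain sufficient conditions with polynomial $L_n$, by multiplying a uniform error by $L_n$. Up to logarithms, the Gaussian coupling of Rio (1994) has error $n^{-1/(2d)}$ for regular densities, and that of Tusn\'ady (1977) has error $n^{-1/2}$ for the uniform law on the square. The bootstrap coupling of Cattaneo, Masini and Underwood (2026) has error $n^{-1/(4+2u)}$ for classes with covering exponent $u$. Their finite-dimensional Theorem 3.3, combined with the dyadic decomposition used below, would come within a power of $\log n$ of (\ref{threshold}). Chernozhukov, Chetverikov and Kato (2016) allow classes of complexity close to $n^{1/4}$, but they approximate a supremum and not the law of a process. None of these results gives a converse. The exponent $1/4$ is familiar from the bootstrap of a sample quantile (Singh, 1981; Falk and Reiss, 1989) and from the remainder in the linearization of $\ZZ_n$ (Stute, 1984; Segers, 2012). A large remainder does not show that two laws are far apart, however, and our converse needs a separate argument.

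Our main external tool is the Wasserstein central limit theorem of Eldan, Mikulincer and Zhai (2020). We apply it to the counts of dyadic boxes, and the disjointness of the $B_k$ then gains a power of $n$. Dyadic decompositions of boxes are standard. Diakonikolas, Kane and Liu (2024) use them to compare the same norm with a Euclidean one in two-sample testing.

Section 2 states the results for a simple hypothesis and Section 3 those for a parametric one. Section 4 applies them to common copulas. Section 5 contains the proofs, and the appendix states the inequalities that we borrow.

\section{The Asymptotic Total Variation Test}

{\sc Notations.} The dimension $d$ is fixed. We write $\HH_n$ for the empirical distribution function, $\FF_{n,j}$ for its margins and $\FF_{n,j}^-$ for their generalized inverses, so that
\[
\CC_n(\bu)=\HH_n(\FF_{n,1}^-(u_1),\ldots,\FF_{n,d}^-(u_d)).
\]
A star marks the same objects computed from $n$ draws with replacement from the sample, and $\ZZ_n^*=\sqrt n(\CC_n^*-\CC_n)$. The symbols $\PP^*$ and $\EE^*$ are conditional on the sample, while $O_p$ and $o_p$ refer to the joint law.

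A box is a set $B=\prod_j(s_j,t_j]\subset[0,1]^d$. For a function $g$ on $[0,1]^d$, let $g(B)$ be the usual alternating sum of its values at the corners of $B$. Put
\[
\|g\|_{[L]}=\sup\sum_k|g(B_k)|,\qquad \TV(g)=\sup_L\|g\|_{[L]},
\]
where the first supremum is over families of at most $L$ disjoint boxes. Note that $\|g\|_{[L]}\le2^dL\|g\|_\infty$. Let $\F_n$ consist of the functions $f=\sum_kc_k\1_{B_k}$ with at most $L_n$ disjoint boxes and $c_k=\pm1$, and set $g(f)=\sum_kc_kg(B_k)$. Every bounded $g$ is then an element of $\ell^\infty(\F_n)$ with norm $\|g\|_{[L_n]}$. In particular $\TT_n=\|\ZZ_n\|_{[L_n]}$, and we set $\TT_n^*=\|\ZZ_n^*\|_{[L_n]}$.

Let $BL_1$ be the set of maps $h:\ell^\infty(\F_n)\to[-1,1]$ with Lipschitz constant at most one. The quantity studied by FRW is
\[
\Delta_n=\EE\Big[\sup_{h\in BL_1}\big|\EE[h(\ZZ_n)]-\EE^*[h(\ZZ_n^*)]\big|\Big]\in[0,2].
\]

\medskip

{\sc Assumptions.} Let $w(t)=\min(t,1-t)$.
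\begin{itemize}
\item[(A1)] Each derivative $C_j=\partial C/\partial u_j$ exists where $0<u_j<1$. There are $r>0$, $\beta\ge0$ and $K<\infty$ such that, whenever $0<u_j,v_j<1$,
\[
|C_j(\bu)-C_j(\bv)|\le K\{w(u_j)^{-\beta}+w(v_j)^{-\beta}\}\|\bu-\bv\|_\infty^r .
\]
\item[(A2)] At least one of the following holds:
\begin{itemize}
\item[(a)] $\beta\le r$ or $\beta<1/2$;
\item[(b)] $\TV(C_j)<\infty$ for $j=1,\ldots,d$.
\end{itemize}
\end{itemize}
We set $C_j(\bu)=0$ when $u_j\in\{0,1\}$. For fixed $u_j\in(0,1)$, $C_j$ is a distribution function in the other coordinates. Hence this convention adds at most $2$ to the variation of $C_j$ on $\{0<u_j<1\}$.

\medskip

{\sc Remark.} Condition (C1) of FRW implies (A1) and (A2)(b), with the same $r$, so every copula covered there is covered here. The second-order condition of Segers (2012, Section 4) gives (A1) with $r=\beta=1$, hence (A2)(a). Since $0\le C_j\le1$, we may replace $(r,\beta)$ in (A1) by $(\vartheta r,\vartheta\beta)$ for any $0<\vartheta\le1$. Thus (A2)(a) can always be arranged by lowering $r$, and (A1) alone already allows polynomially many boxes.

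\medskip

Our main result is the following.

\begin{thm}\label{main}
Assume (A1) and (A2) with $r\ge1/2$. For any sequence of positive integers $L_n$,
\[
\lim_{n\to\infty}\Delta_n=0\quad\text{if and only if}\quad L_n=o\big(n^{1/4}/\sqrt{\log n}\big).
\]
Moreover, $\Delta_n\to2$ if $L_n\sqrt{\log n}/n^{1/4}\to\infty$.
\end{thm}

For rougher copulas, the smoothness determines the range.

\begin{thm}\label{rough}
Assume (A1) and (A2) with $r<1/2$. If $L_n=o(n^{r/2})$, then $\Delta_n\to0$. For every $0<r<1/2$ and $d\ge2$, there is a copula satisfying (A1) with $\beta=0$ and (A2)(b) for which $\Delta_n\to0$ only if $L_n=o(n^{r/2})$.
\end{thm}

Both ranges can be written as $L_n\tau_n\to0$, where
\[
\rho_n=n^{-1/4}(\log n)^{1/2},\qquad \tau_n=\max(\rho_n,n^{-r/2}).
\]
Since the norm is a Lipschitz functional, we obtain at once the following consequence.

\begin{cor}\label{corT}
Assume (A1), (A2) and $L_n\tau_n\to0$. Then
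\[
\EE\Big[\sup_g\big|\EE[g(\TT_n)]-\EE^*[g(\TT_n^*)]\big|\Big]\to0,
\]
where $g$ ranges over the $1$-Lipschitz functions from $\RR$ to $[-1,1]$.
\end{cor}

This does not yet control the level, because the law of $\TT_n$ could concentrate on shrinking intervals. We show that such concentration is at worst logarithmic.

\begin{thm}\label{level}
Assume (A1) and (A2). There is a constant $\Lambda=\Lambda(d,r,\beta)$ such that, if $L_n\tau_n=O((\log n)^{-\Lambda})$, then
\[
\sup_{t\in\RR}|\PP\{\TT_n\le t\}-\PP^*\{\TT_n^*\le t\}|\to0\quad\text{in probability}.
\]
If $0<\alpha<1$ and $t_n^*$ is the conditional $(1-\alpha)$-quantile of $\TT_n^*$, then also $\PP\{\TT_n>t_n^*\}\to\alpha$.
\end{thm}

In particular, the level is asymptotically exact for $L_n=O(n^\gamma)$ with any $\gamma<\min(1/4,r/2)$.

\medskip

{\sc Remark.} The threshold has a simple explanation. A slab of width about $n^{-1/2}$ holds about $\sqrt n$ observations, and resampling moves the marginal quantiles by about that width. Therefore $\CC_n^*$ and $\CC_n$ may count two disjoint groups of observations in the same thin box $B$. The variance of $\ZZ_n^*(B)$ is then at least about twice that of $\ZZ_n(B)$. Over the most extreme thin boxes, this produces a discrepancy of order $\rho_n$ per box.

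\medskip

{\sc Remark.} The converse in Theorem \ref{main} concerns the law of the process, as does the theorem of FRW. The failure is detected by a nonrandom Lipschitz functional. We do not know whether the particular statistic $\TT_n$ can be bootstrapped beyond (\ref{threshold}), or whether the logarithmic margin in Theorem \ref{level} is needed.

\section{Parametric hypothesis}

Suppose now that the null hypothesis is $C\in\{C_\theta:\theta\in\Theta\}$ with $\Theta\subset\RR^p$, and that $C=C_{\theta_0}$ for an interior point $\theta_0$. Let $\wh\theta$ be an estimator and $\wh\theta^*$ its bootstrap version. Following FRW, consider
\[
\YY_n=\sqrt n(\CC_n-C_{\wh\theta}),\qquad \YY_n^*=\ZZ_n^*-\sqrt n(C_{\wh\theta^*}-C_{\wh\theta}).
\]
Define $\wh\Delta_n$, $\wh\TT_n$ and $\wh\TT_n^*$ as in Section 2, with $\YY$ in place of $\ZZ$. We write $|\cdot|$ for the Euclidean norm.
\begin{itemize}
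\item[(A3)] For some $\psi:\RR^d\to\RR^p$ with $\int|\psi|^2\,dH<\infty$,
\[
\wh\theta-\theta_0=\int\psi\,d(\HH_n-H)+\eps_n,\qquad
\wh\theta^*-\wh\theta=\int\psi\,d(\HH_n^*-\HH_n)+\eps_n^*,
\]
where $|\eps_n|+|\eps_n^*|=o_p(n^{-1/2})$.
\item[(A4)] Near $\theta_0$, the gradient $\dot C_\theta(\bu)$ with respect to $\theta$ exists, is continuous in $\theta$, and satisfies $\sup_{\bu}|\dot C_\theta(\bu)-\dot C_{\theta_0}(\bu)|\le K|\theta-\theta_0|^\nu$ for some $\nu>0$. The components of $\dot C_{\theta_0}$ have finite variation $\TV$.
\end{itemize}
Condition (A4) is (C4) of FRW. Condition (A3) is weaker than their (C3), which asks for four moments and for remainders $o_p(n^{-1/2}/L_n)$.

\begin{thm}\label{param}
Assume the null hypothesis and (A1)--(A4).
\begin{itemize}
\item[(i)] If $L_n(\tau_n+n^{-\nu/2})\to0$, then $\wh\Delta_n\to0$.
\item[(ii)] If $r\ge1/2$ and $\nu\ge1/2$, then $\wh\Delta_n\to0$ if and only if (\ref{threshold}) holds.
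\item[(iii)] Suppose that $\int|\psi|^4dH<\infty$, that $|\eps_n|+|\eps_n^*|=O_p(n^{-1/2-\eta})$ for some $\eta>0$, and that $L_n(\tau_n+n^{-\nu/2})=O((\log n)^{-\Lambda})$. Then the conclusions of Theorem \ref{level} hold for $\wh\TT_n$ and $\wh\TT_n^*$.
\end{itemize}
\end{thm}

\section{Applications}

The independence copula satisfies all the conditions of Theorem \ref{main}. The next two families satisfy them too, but they violate the bounded variation condition of FRW.

\medskip

{\sc Example} (Clayton copula). Let $C(\bu)=(\sum_lu_l^{-\theta}-d+1)^{-1/\theta}$ with $\theta>0$. Then $C_j(\bu)=(C(\bu)/u_j)^{1+\theta}$. The ratio $C(\bu)/u_j$ lies in $[0,1]$, and
\[
\Big|\frac{C(\bu)}{u_j}-\frac{C(\bv)}{v_j}\Big|\le\frac{|C(\bu)-C(\bv)|+|u_j-v_j|}{u_j}\le\frac{(d+1)\|\bu-\bv\|_\infty}{u_j}.
\]
So (A1) holds with $r=\beta=1$. On the other hand, the boxes $(t,2t]\times(0,t]\times(0,1]^{d-2}$ with $t=2^{-k}$, $k\ge1$, are disjoint. The increments of $C_1$ over them tend to $(1+2^\theta)^{-1-1/\theta}-2^{-1-1/\theta}\ne0$. Hence $\TV(C_1)=\infty$.

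\medskip

{\sc Example} (Gaussian copula). Let $d=2$, let the correlation $\varrho$ satisfy $0<|\varrho|<1$, and put $s=(1-\varrho^2)^{1/2}$ and $z_j=\Phi^{-1}(u_j)$. Then $C_1(\bu)=\Phi((z_2-\varrho z_1)/s)$. Its two partial derivatives are
\[
-\frac{\varrho\,\Phi'((z_2-\varrho z_1)/s)}{s\,\Phi'(z_1)}\qquad\text{and}\qquad\frac{\Phi'((z_1-\varrho z_2)/s)}{s\,\Phi'(z_1)} .
\]
Both are bounded by $K/w(u_1)$ in absolute value. Since $w$ is concave, integration along a segment gives (A1) with $r=\beta=1$. The increment of $C_1$ over each of the disjoint boxes $(\Phi(k),\Phi(k+1)]\times(0,\Phi(\varrho k)]$ equals $\Phi(-\varrho/s)-1/2\neq0$. Again $\TV(C_1)=\infty$.

\section{Proofs}

The processes $\ZZ_n$ and $\ZZ_n^*$ depend on the data only through ranks. We may therefore take uniform margins, so that $H=C$, and set all quantile functions to $0$ at $0$. For each $n$ both processes take finitely many values, so $\Delta_n$ raises no measurability question. The letters $K$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

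Let $\alpha_n=\sqrt n(\HH_n-C)$ and $\alpha_n^*=\sqrt n(\HH_n^*-\HH_n)$, with margins $\alpha_{n,j}$ and $\alpha_{n,j}^*$. Let $\omega(g,\delta)$ be the supremum of $|g(\bu)-g(\bv)|$ over $\|\bu-\bv\|_\infty\le\delta$. Let $\overline W$ be the largest multiplicity in the bootstrap sample. Since $\PP\{\overline W\ge k\}\le n/k!$,
\begin{equation}\label{mult}
\PP\{\overline W\le2\log n/\log\log n\}\to1 .
\end{equation}

By the first remark of Section 2, (A1) and (A2) reduce, without changing $\tau_n$, to one of three cases:
\[
\text{(I)}\ \ r<\tfrac12,\ \beta<\tfrac12;\qquad
\text{(II)}\ \ r=\beta=\tfrac12;\qquad
\text{(III)}\ \ \max_j\TV(C_j)<\infty .
\]

\subsection{\sc Proof of preliminary results}

\begin{lemma}\label{osc}
With probability tending to one, all boxes $B$ satisfy
\[
|\alpha_n(B)|+|\alpha_n^*(B)|\le K\{(C(B)\log n)^{1/2}+n^{-1/2}\log n\}.
\]
On the same event, $\omega(\alpha_n,\delta)+\omega(\alpha_n^*,\delta)\le K\{(\delta\log n)^{1/2}+n^{-1/2}\log n\}$ for all $\delta>0$.
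\end{lemma}

\begin{proof}
At most $(n+1)^{2d}$ boxes have their corners on the grid of mesh $1/n$. For these boxes, Bernstein's inequality and the union bound give the estimate for $\alpha_n$. It implies $\HH_n(B)\le K\{C(B)+n^{-1}\log n\}$, so the same argument, conditionally on the sample, gives the estimate for $\alpha_n^*$. Any box differs from a grid box by a subset of $2d$ grid slabs of width $1/n$. Each such slab has mass at most $Kn^{-1}\log n$ under $C$, $\HH_n$ and $\HH_n^*$. This proves the first claim. For the second, a change of at most $\delta$ in one coordinate is an increment over a box of $C$-measure at most $\delta$.
\end{proof}

We also use the classical bound
\begin{equation}\label{weighted}
\sup_{0<t<1}\frac{|\alpha_{n,j}(t)|+|\alpha_{n,j}^*(t)|}{w(t)^b}=O_p(1),\qquad 0\le b<1/2 .
\end{equation}
It follows from the weak convergence of the weighted uniform empirical process and the bootstrap central limit theorem (van der Vaart and Wellner, 1996, Example 2.11.15 and Theorem 3.6.1).

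Let $Q_n(\bu)=(\FF_{n,j}^-(u_j))_{j\le d}$, with coordinates $Q_{n,j}$, and let $Q_n^*$ be its bootstrap version. For $0\le y\le1$ put
\[
T_y=(1-y)\id+yQ_n,\qquad T_y^*=(1-y)Q_n+yQ_n^* .
\]
The next lemma is the usual first step towards the representation of Stute (1984) and Segers (2012).

\begin{lemma}\label{expansion}
Under (A1), we have $\|Q_n-\id\|_\infty+\|Q_n^*-\id\|_\infty=O_p(n^{-1/2})$ and, uniformly in $\bu$,
\begin{equation}\label{exp}
\ZZ_n(\bu)=\alpha_n(\bu)-\sum_{j=1}^d\alpha_{n,j}(u_j)\int_0^1C_j(T_y\bu)\,dy+O_p(\rho_n).
\end{equation}
The same expansion holds with stars on $\ZZ_n$, $\alpha_n$, $\alpha_{n,j}$ and $T_y$.
\end{lemma}

\begin{proof}
We have $\|\FF_{n,j}\circ Q_{n,j}-\id\|_\infty\le1/n$ and $\|\FF_{n,j}^*\circ Q_{n,j}^*-\id\|_\infty\le\overline W/n$. Up to uniform errors $O_p(n^{-1/2}\log n)$, it follows that
\[
\sqrt n(Q_{n,j}-\id)=-\alpha_{n,j}\circ Q_{n,j},\qquad
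\sqrt n(Q_{n,j}^*-\id)=-(\alpha_{n,j}+\alpha_{n,j}^*)\circ Q_{n,j}^* .
\]
The first claim follows from (\ref{weighted}) with $b=0$. Lemma \ref{osc} then gives, uniformly,
\begin{equation}\label{BK}
\sqrt n(Q_{n,j}-\id)=-\alpha_{n,j}+O_p(\rho_n),\qquad
\sqrt n(Q_{n,j}^*-Q_{n,j})=-\alpha_{n,j}^*+O_p(\rho_n).
\end{equation}
Next,
\begin{align*}
\ZZ_n&=\alpha_n\circ Q_n+\sqrt n(C\circ Q_n-C),\\
\ZZ_n^*&=(\alpha_n^*\circ Q_n^*+\alpha_n\circ Q_n^*-\alpha_n\circ Q_n)+\sqrt n(C\circ Q_n^*-C\circ Q_n).
\end{align*}
By Lemma \ref{osc}, the first terms are $\alpha_n+O_p(\rho_n)$ and $\alpha_n^*+O_p(\rho_n)$. For the second terms, integrate the derivatives of $y\mapsto C(T_y\bu)$ and $y\mapsto C(T_y^*\bu)$, and use (\ref{BK}) and $0\le C_j\le1$. The chain rule applies because, for $0<y<1$, every coordinate that moves lies in $(0,1)$, where the corresponding partial derivative is continuous.
\end{proof}

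Call $T:[0,1]^d\to[0,1]^d$ a \emph{$\delta$-deformation} if $T\bu=(T^1u_1,\ldots,T^du_d)$ with nondecreasing maps $T^j$, and $\|T-\id\|_\infty\le\delta$. For a box $B=\prod_j(s_j,t_j]$, write $TB=\prod_j(T^js_j,T^jt_j]$. Two disjoint boxes are separated in some coordinate, so $T$ preserves disjointness. The following lemma lets us handle an arbitrary $\beta$ in case (III).

\begin{lemma}\label{deform}
Assume (A1). For any bounded function $a$ of the coordinate $u_j$ and any $\delta$-deformation $T$,
\[
\|a\,(C_j\circ T-C_j)\|_{[L]}\le(2d+3)L\,\omega(a,\delta)+2\|a\|_\infty\TV(C_j).
\]
\end{lemma}

\begin{proof}
Take $j=1$ and $B=(s,t]\times A$. Let $\mu(x,A)\in[0,1]$ be the increment of $C_1(x,\cdot)$ over $A$. With $x_y=s+y(t-s)$, put $\bar\mu(B)=\int_0^1\mu(x_y,A)\,dy$. This makes sense for $s=t$ as well, and $(t-s)\bar\mu(B)=C(B)$. Since $(aC_1)(B)=a(t)\mu(t,A)-a(s)\mu(s,A)$,
\[
\big|(aC_1)(B)-\{a(t)-a(s)\}\bar\mu(B)\big|
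\le\|a\|_\infty\int_0^1\big\{|C_1((s,x_y]\times A)|+|C_1((x_y,t]\times A)|\big\}dy .
\]
Over disjoint boxes, the right sides add up to at most $\|a\|_\infty\TV(C_1)$. In the same way, replacing $(a\,(C_1\circ T))(B)$ by $\{a(t)-a(s)\}\bar\mu(TB)$ costs at most $\|a\|_\infty\TV(C_1)$ in total.

It remains to compare the two main terms. We have $|\bar\mu(B)-\bar\mu(TB)|\le1$ and, because the margins are uniform,
\[
(t-s)|\bar\mu(B)-\bar\mu(TB)|\le|C(B)-C(TB)|+2\delta\le(2d+2)\delta .
\]
Also $|a(t)-a(s)|\le\{1+(t-s)/\delta\}\omega(a,\delta)$. Hence the main terms differ by at most $(2d+3)\omega(a,\delta)$ for each box.
\end{proof}

Let $J=\lceil\log_2n\rceil$, and let $\pi$ round each coordinate down to a multiple of $2^{-J}$. Put $C_j^\circ(\bu)=C_j(\bu)\1\{w(u_j)\ge1/n\}$. Call $g$ \emph{grounded} if it vanishes whenever a coordinate is zero. For such $g$, let $g_j(t)$ be its value at the point with $j$th coordinate $t$ and all other coordinates $1$, and define
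\[
\Psi_ng(\bu)=g(\pi\bu)-\sum_{j=1}^dC_j^\circ(\bu)\,g_j(\pi u_j).
\]

\begin{prop}\label{linear}
Assume (A1), (A2) and $x_n:=L_n\tau_n\to0$. For some $c=c(r,\beta)>0$,
\[
\|\ZZ_n-\Psi_n\alpha_n\|_{[L_n]}+\|\ZZ_n^*-\Psi_n\alpha_n^*\|_{[L_n]}=O_p(x_n^c).
\]
\end{prop}

\begin{proof}
By Lemma \ref{osc}, $\Psi_n\alpha_n=\alpha_n-\sum_jC_j\alpha_{n,j}+O_p(n^{-1/2}\log n)$ uniformly, and likewise with stars. Let $a$ be $\alpha_{n,j}$ or $\alpha_{n,j}^*$, and let $\delta=Mn^{-1/2}$ with $M$ fixed. By Lemma \ref{expansion}, it suffices to show that $\|a(C_j\circ T-C_j)\|_{[L_n]}=O_p(x_n^c)$ uniformly over $\delta$-deformations $T$.

\emph{Cases (I) and (II).} If $w(u_j)\le2\delta$, then $|a(u_j)|\le\omega(a,2\delta)=O_p(\rho_n)$. Otherwise $w(T^ju_j)\ge w(u_j)/2$, and (A1) gives
\[
|a(u_j)|\,|C_j(T\bu)-C_j(\bu)|\le K\delta^r|a(u_j)|\,w(u_j)^{-\beta}.
\]
This is uniformly $O_p(n^{-r/2})$ in case (I), by (\ref{weighted}). It is uniformly $O_p(\rho_n)$ in case (II), by Lemma \ref{osc}. Multiplying by $2^dL_n$ gives $O_p(x_n)$.

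\emph{Case (III).} Let $\eta=x_n^{1/(1+\beta)}$, so that $\eta\ge n^{-1/4}\ge2\delta$ for large $n$. Let $\chi(t)=\min\{1,(w(t)/\eta-1)_+\}$ and split $a=\chi a+(1-\chi)a$. The first part vanishes unless $w(u_j)\ge\eta$, so by (A1) it contributes $O_p(L_n\eta^{-\beta}n^{-r/2})=O_p(\eta)$. The second part vanishes unless $w(u_j)\le2\eta$, so its supremum is $O_p(\eta^{1/4})$ by (\ref{weighted}). Its modulus at $\delta$ is at most $\omega(a,\delta)+\|a\|_\infty\delta/\eta=O_p(\rho_n)$. By Lemma \ref{deform}, it contributes $O_p(x_n+\eta^{1/4})$.
\end{proof}

Let $\D$ be the family of products of dyadic intervals $(i2^{-l},(i+1)2^{-l}]\subset(0,1]$ with $0\le l\le J$. The sides may have different lengths. Each point lies in at most $(J+1)^d$ members of $\D$, and $\log|\D|\le KJ$. Hence
\begin{equation}\label{heavy}
\cH_N=\{R\in\D:C(R)\ge1/N\}\quad\text{satisfies}\quad|\cH_N|\le(J+1)^dN .
\end{equation}
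Put $V_L=1+\max_j\|C_j^\circ\|_{[L]}$. The next lemma is where disjointness gives a gain: the factor $\sqrt{LV_L}$ can be much smaller than $L$.

\begin{lemma}\label{dyadic}
Assume (A1). For every grounded $g$ and every $\cH\subset\D$,
\[
\|\Psi_ng\|_{[L]}\le KJ^d\Big\{\sqrt{LV_L}\,\Big(\sum_{R\in\cH}g(R)^2\Big)^{1/2}+L\max_{R\in\D\setminus\cH}|g(R)|\Big\}.
\]
\end{lemma}

\begin{proof}
Fix at most $L$ disjoint boxes $B_k$ and signs $c_k$. We will write
\[
\sum_kc_k(\Psi_ng)(B_k)=\sum_{R\in\D}a_R\,g(R),\qquad \sum_R|a_R|\le KJ^dL,\qquad\max_R|a_R|\le KV_L .
\]
Then $\sum_Ra_R^2\le KJ^dLV_L$, and the Cauchy--Schwarz inequality on $\cH$ proves the lemma.

An interval with endpoints on the grid is a disjoint union of at most $2J$ dyadic intervals. So each $\pi B_k$ is a disjoint union of at most $(2J)^d$ members of $\D$. The boxes $\pi B_k$ are disjoint, so no member is used twice. This settles the term $g\circ\pi$.

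Consider the marginal term with $j=1$; the others are alike. Write $B_k=(s_k,t_k]\times A_k$, and let $\mu^\circ(x,A)$ be the increment of $C_1^\circ(x,\cdot)$ over $A$. The increment of this term over $B_k$ is
\[
\mu^\circ(t_k,A_k)\{g_1(\pi t_k)-g_1(\pi s_k)\}+C_1^\circ(B_k)\,g_1(\pi s_k).
\]
Decompose $(\pi s_k,\pi t_k]$ and $(0,\pi s_k]$ into dyadic intervals $I$, each of which stands for the slab $I\times(0,1]^{d-1}\in\D$. Both coefficients in the display are at most one in absolute value, so the absolute coefficients of the slabs add up to at most $4JL$.

Now fix a dyadic interval $I$ with right endpoint $x$. The second coefficients contribute at most $\sum_k|C_1^\circ(B_k)|\le V_L$ to its slab. If $I\subset(\pi s_k,\pi t_k]$, then $s_k<x\le t_k$, because $x$ is a grid point. The sets $A_k$ with $s_k<x\le t_k$ are disjoint. Summing over these $k$,
\[
\sum_k\mu^\circ(t_k,A_k)\le\sum_k\mu^\circ(x,A_k)+\sum_k|C_1^\circ((x,t_k]\times A_k)|\le V_L .
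\]
This proves the bound on $\max_R|a_R|$.
\end{proof}

\begin{lemma}\label{variation}
Assume (A1), (A2) and $L\tau_n\le1$. Then $L^3V_L\le Kn^{1-c}$ for some $c=c(r,\beta)>0$.
\end{lemma}

\begin{proof}
We always have $|C_j^\circ(B)|\le1$, so $V_L\le2L$. In case (I), this gives $L^3V_L\le2n^{2r}$. In case (III), truncation adds at most $2$ to the variation, so $L^3V_L\le Kn^{3/4}$.

In case (II), let $\eta=L^{-2/3}$. A geometric progression and its reflection split $[1/n,1-1/n]$ into $M\le K\eta^{-1}\log n$ intervals, each of length at most $\eta$ times the infimum of $w$ on it. On each interval, freeze the $j$th argument of $C_j^\circ$ at one point of the interval. By (A1), this changes $C_j^\circ$ by at most $K\eta^{1/2}$. The new function is a sum of $M$ terms. Each is the indicator of an interval times a distribution function of the other coordinates, and so has variation at most $2$. Hence
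\[
V_L\le1+2M+KL\eta^{1/2}\le KL^{2/3}\log n,
\]
and $L^3V_L\le Kn^{11/12}\log n$.
\end{proof}

\begin{lemma}\label{finite}
Let $Y:[0,1]^d\to\RR^D$ be measurable with finitely many values and $|Y|\le b$, and let $\Sigma$ be the covariance matrix of $Y(\X_1)$. On an extension of the probability space there are $N(0,\Sigma)$ vectors $G$ and $G^*$, with $G^*$ independent of the sample, such that for $n\ge2$
\[
\EE\Big|\int Y\,d\alpha_n-G\Big|^2+\EE\Big|\int Y\,d\alpha_n^*-G^*\Big|^2\le\frac{Kb^2D\log n}{n}.
\]
Here $K$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $Y_i=Y(\X_i)-\EE Y(\X_1)$, with average $\bar Y$. We work in the range of $\Sigma$, which contains the $Y_i$ almost surely. Theorem \ref{EMZ} in the appendix provides $G$.

Let $\widetilde\Sigma=n^{-1}\sum_iY_iY_i'$ and $\wh\Sigma=\widetilde\Sigma-\bar Y\bar Y'$. Given the sample, the same theorem bounds the squared Wasserstein distance between the law of $\int Y\,d\alpha_n^*$ and $N(0,\wh\Sigma)$ by $Kb^2D\log n/n$. Adding an independent $N(0,\bar Y\bar Y')$ vector shows that
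\[
\EE\,\mathcal W_2^2\big(N(0,\wh\Sigma),N(0,\widetilde\Sigma)\big)\le\EE|\bar Y|^2\le b^2/n .
\]
By the matrix inequality (\ref{matrix}),
\[
\EE\,\mathcal W_2^2\big(N(0,\widetilde\Sigma),N(0,\Sigma)\big)
\le\EE\|\Sigma^{-1/2}(\widetilde\Sigma-\Sigma)\|_{\rm HS}^2
\le\frac1n\EE\big[|\Sigma^{-1/2}Y_1|^2|Y_1|^2\big]\le\frac{4b^2D}{n}.
\]
Given the sample, couple $\int Y\,d\alpha_n^*$ optimally with $G^*\sim N(0,\Sigma)$. Only finitely many conditional laws occur, so this can be done measurably. The triangle inequality gives the bound. The conditional law of $G^*$ does not depend on the sample, which gives independence.
\end{proof}

A $C$-Brownian bridge $\BB$ is a centered Gaussian process indexed by $L^2(C)$, with the same covariances as the functions evaluated at $\X_1$. We write $\BB(\bu)=\BB(\1_{(0,\bu]})$. For each $n$, only finitely many of its coordinates are used.

\begin{prop}\label{coupling}
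Assume (A1), (A2) and $x_n=L_n\tau_n\to0$. Let $\varphi_n$ be measurable maps from $[0,1]^d$ to the unit ball of $\RR^p$, each with finitely many values. For each $n$ there are $C$-Brownian bridges $\BB$ and $\BB^*$, with $\BB^*$ independent of the sample, such that
\begin{gather}
\|\ZZ_n-\Psi_n\BB\|_{[L_n]}+\|\ZZ_n^*-\Psi_n\BB^*\|_{[L_n]}=O_p(x_n^c),\label{c1}\\
\Big|\int\varphi_n\,d\alpha_n-\BB(\varphi_n)\Big|+\Big|\int\varphi_n\,d\alpha_n^*-\BB^*(\varphi_n)\Big|=O_p(n^{-1/6}),\label{c2}
\end{gather}
where $c=c(r,\beta)\in(0,1]$.
\end{prop}

\begin{proof}
Write $L=L_n$, $V=V_L$ and $N=(nL/V)^{1/2}$. Then $\sqrt{n/2}\le N\le n^{5/8}$ for large $n$. Apply Lemma \ref{finite} to $Y=((\1_R)_{R\in\cH_N},\varphi_n)$. By (\ref{heavy}), $b^2\le KJ^d$ and $D\le KJ^dN$. The Euclidean coupling errors are therefore $O_p(J^{d+1/2}\sqrt{N/n})$. Using independent randomness, extend $G$ and $G^*$ to bridges with $\BB(Y)=G$ and $\BB^*(Y)=G^*$. Since $\sqrt{N/n}\le n^{-3/16}$, we obtain (\ref{c2}).

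Over $R\in\D\setminus\cH_N$, the maxima of $|\alpha_n(R)|$ and $|\alpha_n^*(R)|$ are $O_p(\sqrt{J/N})$ by Lemma \ref{osc}. The same holds for the two bridges by the Gaussian tail bound. Lemma \ref{dyadic} now gives
\begin{align*}
\|\Psi_n(\alpha_n-\BB)\|_{[L]}+\|\Psi_n(\alpha_n^*-\BB^*)\|_{[L]}
&=O_p\Big(J^{2d+1}\big\{\sqrt{LVN/n}+L/\sqrt N\big\}\Big)\\
&=O_p\big(J^{2d+1}(L^3V/n)^{1/4}\big).
\end{align*}
By Lemma \ref{variation}, this is $O_p(n^{-c})$. Since $x_n\ge n^{-1/4}$, Proposition \ref{linear} yields (\ref{c1}).
\end{proof}

The remaining proofs use the following choice. By (A1), $v\mapsto C_1(1/2,v,1,\ldots,1)$ is continuous and increases from $0$ to $1$. Hence there are a dyadic rational $v\in(0,1)$, a dyadic interval $I_0$, and a compact interval $I_0'\subset(0,1)$ containing the closure of $I_0$ in its interior, such that
\begin{equation}\label{q}
q(t):=C_1(t,v,1,\ldots,1)\quad\text{satisfies}\quad q(t)\{1-q(t)\}\ge0.24\quad\text{for }t\in I_0' .
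\end{equation}
The function $q$ is a version of $\PP\{X_{12}\le v\mid X_{11}=t\}$.

\subsection{\sc Proof of Theorem \ref{main}}\label{proofmain}

Suppose that $L_n\tau_n\to0$, and take the bridges of Proposition \ref{coupling} with $\varphi_n=0$. We have $\EE^*[h(\Psi_n\BB^*)]=\EE[h(\Psi_n\BB)]$ for all $h\in BL_1$. Therefore
\begin{equation}\label{BLbound}
\Delta_n\le\EE\big[2\wedge\|\ZZ_n-\Psi_n\BB\|_{[L_n]}\big]+\EE\big[2\wedge\|\ZZ_n^*-\Psi_n\BB^*\|_{[L_n]}\big]\to0 .
\end{equation}
This proves sufficiency, for every $r>0$.

For the converse, let $r\ge1/2$. Let $\WW$ be a standard Brownian bridge on $[0,1]$, fix $\kappa\in(0,1)$, and put $P_\kappa=\PP\{\sup_{I_0}|\WW|>\kappa\}$. We will show that, for any sequence $L_n$,
\begin{equation}\label{lower}
\Delta_n\ge P_\kappa\min\{2,\sqrt\kappa\,L_n\rho_n/100\}-o(1).
\end{equation}
Since $P_\kappa>0$ and $P_\kappa\to1$ as $\kappa\to0$, this gives both remaining claims.

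\medskip

{\sc Step 1: thin boxes.} Put $m=\lfloor\kappa\sqrt n\rfloor$ and $z_n=\sqrt{m\log n}$. Throughout, $k$ ranges over the $O(\sqrt n)$ integers for which $((k-1)m/n,km/n]\subset I_0$, and
\[
B_k=((k-1)m/n,km/n]\times(0,v]\times(0,1]^{d-2}.
\]
Order the observations by their first coordinates $U_1<\cdots<U_n$. For the $i$th of them, let $W_i$ be its bootstrap multiplicity, let $Y_i$ indicate that its second coordinate is at most $v$, and let $q_i=q(U_i)$. Given $\mathcal S=\sigma(U_i,W_i:i\le n)$, the $Y_i$ are independent Bernoulli variables with means $q_i$.

Let $S_i=W_1+\cdots+W_i$ and $\sigma_k=\min\{i:S_i\ge km\}$. Define
\[
\I_k=\{(k-1)m+1,\ldots,km\},\qquad \I_k^*=\{\sigma_{k-1}+1,\ldots,\sigma_k\}.
\]
Note that $|\sum_{\I_k^*}W_i-m|\le\overline W$. Put
\[
\xi_k=\sum_{i\in\I_k}(Y_i-q_i),\qquad \xi_k^*=\sum_{i\in\I_k^*}W_i(Y_i-q_i)-\xi_k .
\]
We claim that, for some nonnegative $e$ and $e_k$,
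\begin{equation}\label{errors}
|\sqrt n\,\ZZ_n(B_k)-\xi_k|+|\sqrt n\,\ZZ_n^*(B_k)-\xi_k^*|\le e+e_k,\qquad e=O_p(n^{1/4}),\quad\sum_ke_k=O_p(n^{1/2}).
\end{equation}

Indeed, $n\CC_n(B_k)$ counts the $i\in\I_k$ whose second coordinate is at most $Q_{n,2}(v)$. Likewise, $n\CC_n^*(B_k)$ counts with weights $W_i$ the $i\in\I_k^*$ whose second coordinate is at most $Q_{n,2}^*(v)$. Replacing both thresholds by $v$ causes errors whose sum over $k$ is at most
\[
2n|\FF_{n,2}(Q_{n,2}v)-\FF_{n,2}(v)|+n|\FF_{n,2}^*(Q_{n,2}^*v)-\FF_{n,2}^*(v)|=O_p(n^{1/2}).
\]
By Lemma \ref{expansion}, the $U_i$ with $i\in\I_k\cup\I_k^*$ lie within $O_p(n^{-1/2})$ of $km/n$, uniformly in $k$. Also, $q$ is H\"older of order $1/2$ on $I_0'$. Hence each of $nC(B_k)$, $\sum_{\I_k}q_i$ and $\sum_{\I_k^*}W_iq_i$ equals $m\,q(km/n)+O_p(n^{1/4})$, uniformly in $k$. This proves (\ref{errors}).

Since $z_n/n^{1/4}\to\infty$, the left side of (\ref{errors}) exceeds $0.02z_n$ for only $O_p(n^{1/4})$ indices $k$.

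\medskip

{\sc Step 2: the original process has few large increments.} Hoeffding's inequality gives $\PP\{|\xi_k|>0.3z_n\}\le2n^{-0.18}$. So $|\xi_k|>0.3z_n$ for only $O_p(n^{0.32})$ indices. Let $\mathcal A_n\subset\ell^\infty(\F_n)$ be the image of the set of bounded functions $g$ such that
\[
\#\{k:\sqrt n\,|g(B_k)|>0.32z_n\}\le n^{0.33}.
\]
By Step 1, $\PP\{\ZZ_n\in\mathcal A_n\}\to1$.

\medskip

{\sc Step 3: the bootstrap process has many.} Call $k$ \emph{displaced} if $\I_k\cap\I_k^*=\emptyset$. This holds if $S_{(k-1)m}\ge km$, and also if $S_{km}<(k-1)m$. By Donsker's theorem, $n^{-1/2}(S_{\lfloor nt\rfloor}-\lfloor nt\rfloor)$ converges weakly to $\WW$. Take an almost sure representation. If $\sup_{I_0}|\WW|>\kappa$, then $\WW>\kappa$ or $\WW<-\kappa$ throughout some closed subinterval of $I_0$ of positive length. The number of displaced indices is then of order $\sqrt n$ for large $n$.

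Let $E_n\in\mathcal S$ be the event on which
\begin{itemize}
\item at least $\sqrt n/\log n$ indices are displaced;
\item $\max_i|S_i-i|\le\sqrt n\log n$ and $\overline W\le2\log n/\log\log n$;
\item $U_i\in I_0'$ for all $i\in\bigcup_k(\I_k\cup\I_k^*)$.
\end{itemize}
The last two requirements hold with probability tending to one. By Fatou's lemma, $\liminf_n\PP(E_n)\ge P_\kappa$.

Work conditionally on $\mathcal S$, on $E_n$, with $n$ large. The set $\I_k\cup\I_k^*$ lies within $2\sqrt n\log n$ of $km$. We can therefore select at least $\sqrt n/(\log n)^3$ displaced indices for which these sets are pairwise disjoint. The corresponding $\xi_k^*$ are independent. Each is a sum of independent centered terms bounded by $\overline W$. By (\ref{q}) and $W_i^2\ge W_i$, its variance $b_k^2$ satisfies
\[
0.47m\le0.24(2m-\overline W)\le b_k^2\le m+\overline W(m+\overline W)=o(m\log n).
\]
Thus $z_n/b_k\to\infty$ and $z_n\overline W/b_k^2\to0$ uniformly. Proposition \ref{Kolm}, with $\gamma=0.03$, gives
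\[
\PP\{\xi_k^*>0.36z_n\mid\mathcal S\}\ge\exp\Big(-\frac{1.03\,(0.36)^2}{0.94}\log n\Big)\ge n^{-0.15}.
\]
By Chebyshev's inequality, at least $n^{0.34}$ indices satisfy $\xi_k^*>0.36z_n$, with conditional probability tending to one uniformly on $E_n$.

\medskip

{\sc Step 4: conclusion.} By Steps 1 and 3, the following holds with probability at least $P_\kappa-o(1)$. For every $g$ as in the definition of $\mathcal A_n$, at least $n^{1/3}$ of the disjoint boxes $B_k$ satisfy $\sqrt n\,|(\ZZ_n^*-g)(B_k)|\ge0.02z_n$. Since $z_n/\sqrt n\sim\sqrt\kappa\rho_n$, we then have, for large $n$,
\[
\mathrm{dist}(\ZZ_n^*,\mathcal A_n)\ge0.02\min(L_n,n^{1/3})\,z_n/\sqrt n\ge\min\{2,\sqrt\kappa L_n\rho_n/100\}.
\]
The nonrandom functional $h=\min\{2,\mathrm{dist}(\cdot,\mathcal A_n)\}-1$ belongs to $BL_1$, and $\EE[h(\ZZ_n)]\to-1$ by Step 2. As $\Delta_n\ge\EE[h(\ZZ_n^*)]-\EE[h(\ZZ_n)]$, we obtain (\ref{lower}). \qed

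\subsection{\sc Proof of Theorem \ref{rough}}

Sufficiency was proved in (\ref{BLbound}). For the example, consider the symmetric Cantor set in $[1/3,2/3]$ with ratio $\lambda=2^{-1/r}<1/4$. Its $i$th generation consists of $2^i$ intervals of length $\ell_i=\lambda^i/3$, separated by gaps longer than $2\ell_i$. Let $G$ be the distribution function that gives each of them mass $2^{-i}=(3\ell_i)^r$. An interval of length at most $\ell_i$ meets at most one of them, so $G$ is H\"older of order $r$.

Put $\phi(t)=\int_0^t(G-1/2)$, so that $\phi(1)=0$ by symmetry, and let
\[
C(\bu)=\{u_1u_2+\phi(u_1)u_2(1-u_2)\}\,u_3\cdots u_d .
\]
This is a copula with density $1+(G(u_1)-1/2)(1-2u_2)\ge1/2$. It satisfies (A1) with $\beta=0$. Each $C_j$ is a finite sum of products of univariate functions of bounded variation, so (A2)(b) holds.

Suppose that $L_n\ge c_0n^{r/2}$ along a subsequence, with $0<c_0\le1$. Fix $M\ge24$, and choose $i=i(n)$ so that $\ell=\ell_i$ satisfies $M\le\sqrt n\,\ell<M/\lambda$. Pass to a further subsequence along which $\sqrt n\,\ell$ converges. Let $L'=\min(L_n,2^i)$. Since $2^i\le n^{r/2}$, we have $L'2^{-i}\ge c_0$ and $L'\rho_n\to0$.

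Take $L'$ intervals $[a_k,a_k+\ell]$ of generation $i$, and set
\[
s_k=a_k+5\ell/4,\qquad t_k=a_k+11\ell/4,\qquad B_k=(s_k,t_k]\times(0,1/2]\times(0,1]^{d-2}.
\]
Each $[s_k,t_k]$ is at distance at least $\ell/4$ from the Cantor set, and $f=\sum_k\1_{B_k}\in\F_n$.

Apply (\ref{exp}) at the two corners of $B_k$ that have no zero coordinate. Between these corners, $\alpha_n$ and $\alpha_{n,1}$ change by $O_p(\rho_n)$. The term $j=2$ changes by $O_p(n^{-1/2})$, because $C_2$ is Lipschitz in $u_1$. The terms $j\ge3$ vanish. At both corners, $C_1(T_y\bu)=3/8+G(T_y^1u_1)/4+O_p(n^{-1/2})$. Hence, uniformly in $k$,
\begin{equation}\label{cantor}
\ZZ_n(B_k)=-\frac{\alpha_{n,1}(t_k)}4\int_0^1\{G(T_y^1t_k)-G(T_y^1s_k)\}\,dy+O_p(\rho_n),
\end{equation}
and the same holds with stars.

Let $h(g)=\min(1,|g(f)|)$, an element of $BL_1$. The integrals in (\ref{cantor}) vanish if $\|Q_{n,1}-\id\|_\infty\le\ell/4$. The Dvoretzky--Kiefer--Wolfowitz inequality therefore gives
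\[
\limsup_n\EE[h(\ZZ_n)]\le2e^{-M^2/8}.
\]
Now consider the events
\[
E_n=\{|Q_{n,1}-\id+3\ell/2|<\ell/8\text{ on }[\tfrac14,\tfrac34]\},\qquad
E_n^*=\{-2<\alpha_{n,1}^*<-1\text{ on }[\tfrac14,\tfrac34]\}.
\]
A Brownian bridge stays in any open band over $[1/4,3/4]$ with positive probability. By weak convergence, $\liminf_n\PP(E_n)>0$ and $\PP^*(E_n^*)\ge P_0-o_p(1)$, where $P_0>0$ does not depend on $M$.

On $E_n\cap E_n^*$, outside an event of vanishing probability, (\ref{BK}) gives $|Q_{n,1}^*-Q_{n,1}|\le3/\sqrt n\le\ell/8$ on $[1/4,3/4]$. Each $T_y^*$ then moves $s_k$ and $t_k$ to the left by between $5\ell/4$ and $7\ell/4$. The moved interval covers $[a_k,a_k+\ell]$. So the starred version of (\ref{cantor}) gives $\ZZ_n^*(f)\ge L'2^{-i}/4-o_p(1)$ there. Consequently
\[
\EE^*[h(\ZZ_n^*)]\ge P_0c_0/4-o_p(1)\quad\text{on }E_n .
\]
Choose $M$ so large that $2e^{-M^2/8}<P_0c_0/4$. Then $\liminf\Delta_n>0$ along the subsequence. \qed

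\subsection{\sc Proof of Theorem \ref{level}}\label{prooflevel}

We need an anti-concentration bound, stated so that it also covers estimated parameters. The proof slices the Gaussian measure along rays, a classical device (Davydov, Lifshits and Smorodina, 1998). Lemma \ref{dyadic} lets us do so in a dimension that exceeds $L_n$ only by a logarithmic factor.

\begin{prop}\label{anti}
Assume (A1) and $L_n\le n^{1/4}$. Let $\GG_n=\Psi_n\BB-\BB(\psi_n)'\Gamma$, where $\Gamma:[0,1]^d\to\RR^p$ has components of finite variation and $\sup_n\int|\psi_n|^2dC<\infty$. If $\delta_n(\log n)^{(3d+7)/2}\to0$, then
\[
\sup_{t\in\RR}\PP\big\{\big|\,\|\GG_n\|_{[L_n]}-t\,\big|\le\delta_n\big\}\to0 .
\]
\end{prop}

\begin{proof}
Write $L=L_n$ and $y=\sqrt L/J$. We first show that
\begin{equation}\label{large}
\PP\{\|\GG_n\|_{[L]}\ge y\}\to1 .
\end{equation}
Let $L'$ be a power of two with $JL\le L'<2JL$. Split $I_0$ into $L'$ equal intervals $I_1,\ldots,I_{L'}$, and put $B_k=I_k\times(0,v]\times(0,1]^{d-2}$. For large $n$ these boxes have their corners on the grid, and
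\[
(\Psi_n\BB)(B_k)=\zeta_k+\eta_k-\gamma_k\BB_2(v),\qquad
\zeta_k=\BB\big(\1_{I_k}(x_1)[\1\{x_2\le v\}-q(x_1)]\big).
\]
Here $\eta_k$ is the value of $\BB$ at a function of $x_1$ alone. The $\gamma_k\ge0$ are the increments of $C_2(\cdot,v,1,\ldots,1)$ over the $I_k$, so $\sum_k\gamma_k\le1$.

The $\zeta_k$ are uncorrelated with each other and with all the $\eta_k$, hence independent. By (\ref{q}), their variances lie between $c/L'$ and $1/L'$. Given the $\eta_k$, the sum $\sum_k|\zeta_k+\eta_k|$ thus has mean at least $c\sqrt{L'}$ and variance at most one. The terms involving $\BB_2(v)$ and $\Gamma$ contribute $O_p(1)$ in total. Therefore
\[
2J\|\GG_n\|_{[L]}\ge\|\GG_n\|_{[L']}\ge c\sqrt{JL}-O_p(1),
\]
which proves (\ref{large}).

Next take $N=LJ^{2d+4}$, and let $\xi=((\BB(R))_{R\in\cH_N},\BB(\psi_n))$. This vector has dimension $D\le KLJ^{3d+4}$. The process $\BB^\perp=\BB-\EE[\BB\mid\xi]$ is independent of $\xi$. It vanishes on $\cH_N$ and has variance at most $1/N$ on the other members of $\D$. By Lemma \ref{dyadic},
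\begin{equation}\label{rest}
\|\Psi_n\BB^\perp\|_{[L]}=O_p(J^dL\sqrt{J/N})=o_p(y).
\end{equation}
The difference $\GG_n-\Psi_n\BB^\perp$ is linear in $\xi$. Represent $\xi$ as a linear image of a standard normal vector in $\RR^D$, and let $\chi$ be the length of that vector. Then $\GG_n=\chi\,\mathbb U+\Psi_n\BB^\perp$, where the random function $\mathbb U$ depends only on the direction, and $\chi$ is independent of $(\mathbb U,\BB^\perp)$. The density of $\chi$ is bounded by an absolute constant, and $\PP\{\chi>\sqrt{DJ}\}\le1/J$.

Fix $(\mathbb U,\BB^\perp)$ and consider the convex function $\phi(s)=\|s\mathbb U+\Psi_n\BB^\perp\|_{[L]}$. Suppose that $\phi(0)\le y/2$. If $0<s\le\sqrt{DJ}$, $\phi(s)\ge y$ and $s'>s$, then
\[
\frac{\phi(s')-\phi(s)}{s'-s}\ge\frac{\phi(s)-\phi(0)}{s}\ge\frac{y}{2\sqrt{DJ}} .
\]
So the set of $s\in[0,\sqrt{DJ}]$ with $\phi(s)\ge y$ and $|\phi(s)-t|\le\delta_n$ has diameter at most
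\[
4\delta_n\sqrt{DJ}/y\le K\delta_nJ^{(3d+7)/2}.
\]
Integrate the density of $\chi$ over this set. The excluded events do not depend on $t$, and their probabilities vanish by (\ref{large}), (\ref{rest}) and the tail bound on $\chi$.
\end{proof}

Let $c$ be as in (\ref{c1}), and take $\Lambda=(3d+9)/(2c)$ and $\delta_n=(\log n)^{-(3d+8)/2}$. The errors in (\ref{c1}) are then $o_p(\delta_n)$. Let $G_n$ be the distribution function of $\|\Psi_n\BB\|_{[L_n]}$. Since $\BB^*$ is independent of the sample,
\[
\sup_t|\PP^*\{\TT_n^*\le t\}-G_n(t)|
\le\PP^*\{\|\ZZ_n^*-\Psi_n\BB^*\|_{[L_n]}>\delta_n\}
+\sup_t\PP\big\{\big|\|\Psi_n\BB\|_{[L_n]}-t\big|\le\delta_n\big\}.
\]
The right side tends to zero in probability, by Proposition \ref{anti} with $\Gamma=0$. The same argument applies without stars. This proves the first claim.

The proposition also shows that the largest jump of $G_n$ tends to zero, so $G_n(G_n^-(\gamma))\to\gamma$ for $0<\gamma<1$. For each small $\eta>0$, it follows that
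\[
G_n^-(1-\alpha-\eta)\le t_n^*\le G_n^-(1-\alpha+\eta)
\]
with probability tending to one. Hence $\limsup_n|\PP\{\TT_n>t_n^*\}-\alpha|\le\eta$. \qed

\subsection{\sc Proof of Theorem \ref{param}}

The original observations are almost surely the images of their uniform transforms under the marginal quantile functions. We may therefore regard $\psi$ as a function on $[0,1]^d$. Put $\Gamma=\dot C_{\theta_0}$. By (A3), both $\wh\theta-\theta_0$ and $\wh\theta^*-\wh\theta$ are $O_p(n^{-1/2})$. The mean value theorem and (A4) give, uniformly on $[0,1]^d$,
\begin{equation}\label{taylor}
\begin{aligned}
\YY_n&=\ZZ_n-\sqrt n(\wh\theta-\theta_0)'\Gamma+O_p(n^{-\nu/2}),\\
\YY_n^*&=\ZZ_n^*-\sqrt n(\wh\theta^*-\wh\theta)'\Gamma+O_p(n^{-\nu/2}).
\end{aligned}
\end{equation}

Obtain $\psi_n$ from $\psi\1\{|\psi|\le n^{1/8}\}$ by rounding each coordinate towards zero to a multiple of $1/n$. Then $\eta_n:=(\int|\psi-\psi_n|^2dC)^{1/2}\to0$, and $\eta_n=O(n^{-1/8})$ if $\psi$ has four moments. The integrals of $\psi-\psi_n$ against $\alpha_n$ and $\alpha_n^*$ have second moments at most $\eta_n^2$.

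Apply Proposition \ref{coupling} with $\varphi_n=n^{-1/8}\psi_n$. Let $\GG_n=\Psi_n\BB-\BB(\psi_n)'\Gamma$, and define $\GG_n^*$ from $\BB^*$ in the same way. Since $\Gamma$ has finite variation, (\ref{c1}), (\ref{c2}) and (\ref{taylor}) give
\[
\|\YY_n-\GG_n\|_{[L_n]}+\|\YY_n^*-\GG_n^*\|_{[L_n]}
\le O_p\big(x_n^c+L_nn^{-\nu/2}+\eta_n+n^{-1/24}\big)+K\sqrt n(|\eps_n|+|\eps_n^*|).
\]
Under the condition of (i), this is $o_p(1)$, and we conclude as in (\ref{BLbound}). Under the conditions of (iii), it is $o_p(\delta_n)$, and the argument of Section \ref{prooflevel} applies to $\GG_n$.

In (ii), sufficiency follows from (i). For necessity, take the thin boxes $B_k$ of Section \ref{proofmain}. By (\ref{taylor}), replacing $\ZZ$ by $\YY$ adds at most
\[
O_p(\sqrt n)\,|\Gamma(B_k)|+O_p(n^{(1-\nu)/2})
\]
to the left side of (\ref{errors}), uniformly in $k$. The first terms add up to $O_p(\sqrt n)$, and the second is $O_p(n^{1/4})$. So (\ref{errors}) holds for $\YY_n$ and $\YY_n^*$. Steps 2--4 use no other property of the processes, and they give (\ref{lower}) for $\wh\Delta_n$. \qed

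\appendix

\section{}

Let $\mathcal W_2$ be the quadratic Wasserstein distance for the Euclidean norm, and let $\|\cdot\|_{\rm HS}$ be the Hilbert--Schmidt norm.

\begin{thm}\label{EMZ}
Let $Y_1,\ldots,Y_n$ be independent, identically distributed, centered vectors in $\RR^D$ with $|Y_i|\le b$ and covariance matrix $\Sigma$. Then
\[
\mathcal W_2\Big(n^{-1/2}\sum_{i=1}^nY_i,\ N(0,\Sigma)\Big)\le\frac{b\sqrt D\sqrt{32+2\log_2n}}{\sqrt n}.
\]
\end{thm}

\begin{proof}
This is Theorem 1 of Eldan, Mikulincer and Zhai (2020).
\end{proof}

If $\Sigma$ is positive definite and $\widetilde\Sigma$ is positive semidefinite, then
\begin{equation}\label{matrix}
\mathcal W_2\big(N(0,\widetilde\Sigma),N(0,\Sigma)\big)\le\|\widetilde\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm HS}\le\|\Sigma^{-1/2}(\widetilde\Sigma-\Sigma)\|_{\rm HS}.
\end{equation}
The first inequality follows by applying both square roots to one standard normal vector. The second is Lemma 1 of the same paper.

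\section{}

\begin{prop}[Kolmogorov]\label{Kolm}
For every $\gamma>0$ there are positive constants $K_\gamma$ and $c_\gamma$ with the following property. Let $S$ be a finite sum of independent centered variables, each bounded by $a$ in absolute value, and let $b^2=\mathrm{Var}(S)>0$. If $t\ge K_\gamma b$ and $ta\le c_\gamma b^2$, then
\[
\PP\{S>t\}\ge\exp\{-(1+\gamma)t^2/(2b^2)\}.
\]
\end{prop}

\begin{proof}
This is Lemma 8.1 of Ledoux and Talagrand (1991).
\end{proof}

\end{document}
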